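\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbT}{\mathbb T}\newcommand{\bbR}{\mathbb R}\newcommand{\bbC}{\mathbb C}
\newcommand{\bbZ}{\mathbb Z}\newcommand{\bbA}{\mathbb A}
\newcommand{\cI}{\mathcal I}\newcommand{\cP}{\mathcal P}\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}\newcommand{\cW}{\mathcal W}\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}\newcommand{\cR}{\mathcal R}\newcommand{\cC}{\mathcal C}
\newcommand{\fG}{\mathfrak G}\newcommand{\ii}{\mathrm i}\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf e}\newcommand{\bw}{\mathbf w}\newcommand{\one}{\mathbf 1}
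\newcommand{\wt}{\widetilde}\newcommand{\vs}{\varsigma}
\newcommand{\Xin}{X_{\rm in}}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\dv}{div}

\title{Unique determination of hidden populations in a minimal mean field game from single-population data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a multipopulation mean field game with quadratic Hamiltonians and local couplings on a torus of dimension at least two. Only one population is accessible: its initial probability density can be perturbed, and its initial velocity is measured. The other populations are neither controlled nor observed, and their number is unknown. The costs are assumed to be smooth in the state, entire in the densities and zero at zero density. The initial densities are smooth and positive, and the data are taken near a nondegenerate equilibrium. We prove that a game satisfying a pointwise minimality condition has the least number of hidden populations compatible with its data. Among games with this number, the data determine all hidden initial densities and all running and terminal costs, up to relabeling. For state-independent running costs, zero terminal costs and uniform densities, minimality is also necessary. The proof continues high-frequency multilinearizations to complex frequencies, where their residues serve as inputs to the hidden populations.
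\end{abstract}

\section{Introduction}
\label{SEC:Intro}

We ask how much of a mean field game (MFG) can be learned from inside one of its populations. On the torus $\bbT^d=\bbR^d/\bbZ^d$, consider the system
\begin{equation}\label{EQ:MFG}
\begin{aligned}
&-\partial_t u_k-\Delta u_k+\tfrac12|\nabla u_k|^2=F_k(x,m(x,t)) &&\text{in }\bbT^d\times(0,T),\\
&\partial_t m_k-\Delta m_k-\dv(m_k\nabla u_k)=0 &&\text{in }\bbT^d\times(0,T),\\
&u_k(x,T)=G_k(x,m(x,T)),\qquad m(\cdot,0)=(f,\rho_1,\dots,\rho_n) &&\text{in }\bbT^d,
\end{aligned}
\end{equation}
where $k\in\cI:=\{0,1,\dots,n\}$ and $m=(m_0,\dots,m_n)$. Population $k$ has value function $u_k$, probability density $m_k$, running cost $F_k$ and terminal cost $G_k$. Its agents choose the velocity $-\nabla u_k$. Such systems describe Nash equilibria among many small players~\cite{HMC,LL}, and several populations are used to model, for example, interacting crowds and segregation~\cite{Cirant,LW}.

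Population $0$ is accessible, and populations $1,\dots,n$ are \emph{hidden}. We may vary the probability density $f$ near a reference density $f^*$, and we record the initial velocity of population $0$. The data are thus given by the map
\begin{equation}\label{EQ:Data}
\cM_{\fG}:\ f\longmapsto\nabla u_0(\cdot,0).
\end{equation}
The hidden initial densities $\rho=(\rho_1,\dots,\rho_n)$ are the same in every experiment. The unknown is the whole game $\fG=(n,F,G,\rho)$.

There are three natural obstructions to uniqueness. A hidden population may have no influence on population $0$, it may not react to population $0$, or it may react exactly as another hidden population does. We call a game \emph{minimal} at a point $x$ when an algebraic condition on $F(x,\cdot)$ and $\rho(x)$ excludes all three (Definition~\ref{DEF:Minimal}). The interactions may be indirect, and may be linear or nonlinear.

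We prove two results. In both, $d\ge2$, the initial densities are smooth and positive, and the costs are smooth in $x$, entire in $m$ and zero at $m=0$. The map~\eqref{EQ:Data} is taken along the branch of solutions through a regular, that is, nondegenerate, equilibrium (Definition~\ref{DEF:Regular}).

\medskip
\noindent{\bf I. General cost functions.} Let $\fG$ be minimal on a connected dense open subset of $\bbT^d$, and let $\wt\fG$ be any other game. Theorem~\ref{THM:Main} states that
\begin{equation}\label{EQ:Result}
\cM_{\fG}=\cM_{\wt\fG}\quad\text{implies}\quad
\begin{cases}
\wt n\ge n,\\
(\wt F,\wt G,\wt\rho)=(F,G,\rho)\ \text{after relabeling, if }\wt n=n.
\end{cases}
\end{equation}
If $\wt\fG$ is also minimal at some point, then $\wt n=n$. The reference equilibrium is unknown, and need not be small or stationary.

\medskip
\noindent{\bf II. State-independent cost functions.} Suppose that $F$ does not depend on $x$, that $G=0$, and that the reference equilibrium is uniform. Theorem~\ref{THM:Sharp} shows that the three obstructions are then the only ones. Every such game reduces to a minimal game, and two games have the same data exactly when their reductions agree up to relabeling.

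\medskip
The closest earlier work is that of Ren, Soedjak and Wang~\cite{RSW}, which extends the single-population theory of Liu, Mou and Zhang~\cite{LMZ}. There the number of populations is known, and the initial densities of \emph{all} populations are varied near zero. From the initial value function of one population, they recover costs that are shared by all populations. They also recover state-independent running costs, provided that $G=0$ and that the cost of the observed population depends on every density at first order. They ask whether state-dependent costs can be recovered, and under what coupling conditions. Result~\eqref{EQ:Result} gives such a condition, and shows that under it no access to the other populations is needed.

For one population, linearization within the class of probability densities was developed in~\cite{LZ}, and linearization around unknown stationary states in~\cite{LiuLo,LLZ}. Surveys can be found in~\cite{LLZbook,Ren}. Coefficients of a two-component parabolic system are recovered from observations of one component in~\cite{BCGY}, using in addition both components at one time. Identifiability of finitely many parameters in partially observed multi-species diffusions is studied in~\cite{SKP}. We are not aware of an earlier result that determines the number of populations in an MFG, or the costs and initial density of a population that is neither controlled nor observed.

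The form of~\eqref{EQ:Result} is modeled on realization theory. A minimal linear system is determined by its input--output map up to similarity~\cite{Kalman}. For generic recurrent neural networks, the nonlinearity reduces this ambiguity to permutations and signs~\cite{AS}. Our proof also draws on several known ideas. We use the Hopf--Cole transform of quadratic MFGs~\cite{Gueant}, and we expand the data at high frequency as in boundary determination for the Calder\'on problem~\cite{LU}. Nonlinear interactions were used as artificial sources in~\cite{KLU}, and complex singularities were used to reconstruct neural networks in~\cite{Fefferman}. Our artificial inputs are residues at complex frequencies. The mechanism resembles the factorization of tree-level scattering amplitudes at their poles~\cite{BCFW}.

Section~\ref{SEC:Prelim} contains the definitions. Section~\ref{SEC:Forward} treats the forward problem and its high-frequency linearizations. The artificial inputs are constructed and analyzed in Section~\ref{SEC:Resonance}. The two theorems are stated and proved in Section~\ref{SEC:Recon}, and Section~\ref{SEC:Concluding} lists what remains open.

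\section{Notation and minimal games}
\label{SEC:Prelim}

Fix $\alpha\in(0,1)$ and put $Q=\bbT^d\times[0,T]$. An \emph{equilibrium} is a solution of~\eqref{EQ:MFG} in the parabolic H\"older space $C^{2+\alpha,1+\alpha/2}(Q)$. We write $\cP$ for the set of smooth, strictly positive probability densities on $\bbT^d$.

Vectors in $\bbR^{\cI}$ are multiplied componentwise. The unit is $\one=(1,\dots,1)$, the standard basis is $\be_0,\dots,\be_n$, and the Euclidean inner product is $\langle\cdot,\cdot\rangle$. A \emph{subalgebra} is a linear subspace closed under multiplication. It need not contain $\one$. The subalgebras of $\bbR^{\cI}$ are exactly the spans of the indicator vectors of disjoint nonempty subsets of $\cI$, which we call \emph{blocks}.

The following class of costs is the smooth version of the one in~\cite{LMZ,RSW}.

\begin{definition}
A function $V\in C^\infty(\bbT^d\times\bbC^{\cI})$ is \emph{admissible} if $V(x,z)$ is holomorphic in $z$, is real for real $z$, and satisfies $V(x,0)=0$. A \emph{game} $\fG=(n,F,G,\rho)$ consists of an integer $n\ge0$, admissible costs $F_k,G_k$ for $k\in\cI$, and densities $\rho_1,\dots,\rho_n\in\cP$.
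\end{definition}

A matrix $M(z)=(M_{kj}(z))_{k,j\in\cI}$ of entire functions is \emph{rooted} if every index can be reached from $0$ in the directed graph with an arrow $k\to j$ whenever $M_{kj}\not\equiv0$. We write $\partial_zF=(\partial F_k/\partial z_j)_{k,j}$.

\begin{definition}\label{DEF:Minimal}
Let $x\in\bbT^d$ and $\varrho=(1,\rho_1(x),\dots,\rho_n(x))$. A \emph{lumping} at $x$ is a subalgebra $W\subset\bbR^{\cI}$ with $\be_0\in W$ such that
\begin{equation}\label{EQ:Lumping}
F\big(x,\varrho(\one+w)\big)-F(x,\varrho)\in W\qquad\text{for all }w\in W.
\end{equation}
The game is \emph{controllable} at $x$ if $\bbR^{\cI}$ is the only lumping at $x$. It is \emph{observable} at $x$ if $\partial_zF(x,\cdot)$ is rooted. It is \emph{minimal} at $x$ if it is both controllable and observable there.
\end{definition}

In a lumping, populations in one block move together and populations in no block stay frozen. Condition~\eqref{EQ:Lumping} says that the running costs are consistent with this pattern. Invariant patterns of this kind are familiar from coupled cell networks~\cite{SGP}. Since $\be_0\in W$, the condition is unchanged if the first entry of $\varrho$ is replaced by any positive number. We shall use that
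\begin{equation}\label{EQ:Transpose}
\text{controllability at $x$ implies that }\partial_zF(x,\cdot)^{\top}\text{ is rooted.}
\end{equation}
Indeed, let $S$ be the set of indices reached from $0$ in the transposed graph. For $j\notin S$, the cost $F_j(x,\cdot)$ does not depend on the variables in $S$. Hence the vectors supported in $S$ form a lumping.

Here are two examples. A game is controllable at $x$ if the numbers $\partial_{z_0}F_k(x,\varrho)$, $1\le k\le n$, are distinct and nonzero. A game with $F_k=\sum_{|j-k|\le1}a_{kj}(x)m_j$ is minimal wherever all the coefficients $a_{kj}$ with $|j-k|=1$ are nonzero, because $\be_0$ is a cyclic vector of such a tridiagonal matrix. In the second example only one hidden population interacts with population $0$.

It will be convenient to let $u$ and $m$ take values in a finite-dimensional commutative real algebra $\bbA$ with unit $\one$. The system then reads
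\begin{equation}\label{EQ:MFG A}
-\partial_tu-\Delta u+\tfrac12\nabla u\cdot\nabla u=F(x,m),\qquad
\partial_tm-\Delta m-\dv(m\nabla u)=0,
\end{equation}
with $u(T)=G(x,m(T))$ and $m(0)$ prescribed. Here $F(x,\cdot),G(x,\cdot):\bbA\to\bbA$ are entire and smooth in $x$, and need not vanish at $0$. We only use $\bbA=\bbR^J$, with $J$ finite, and $\bbA=\bbR^{\cI}\oplus\vs\bbR^{\cI}$ with $\vs^2=0$. Initial densities are always positive (modulo $\vs$ in the second case), so $m$ is invertible in $\bbA$ by the maximum principle. Linear and multilinear maps are complexified without further mention.

\section{The forward problem and its linearizations}
\label{SEC:Forward}

\subsection{Well-posedness near a regular equilibrium}

Let $(\bar u,\bar m)$ be an $\bbA$-valued equilibrium with $\bar m(0)$ smooth. The linearized system is
\begin{equation}\label{EQ:Lin}
\begin{aligned}
&-\partial_tv-\Delta v+\nabla\bar u\cdot\nabla v=\partial_zF(x,\bar m)\mu,\\
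&\partial_t\mu-\Delta\mu-\dv(\mu\nabla\bar u+\bar m\nabla v)=0,\\
&v(T)=\partial_zG(x,\bar m(T))\mu(T)+g^{\rm fin},\qquad \mu(0)=g^{\rm in}.
\end{aligned}
\end{equation}
Let $\Gamma(x)$ be the linear map $y\mapsto\partial_zG(x,\bar m(x,T))[\bar m(x,T)y]$ on $\bbA$.

\begin{definition}\label{DEF:Regular}
The equilibrium is \emph{regular} if\\[1ex]
(i) $2+\Gamma(x)$ is invertible for every $x\in\bbT^d$;\\[1ex]
(ii) system~\eqref{EQ:Lin} with $g^{\rm fin}=g^{\rm in}=0$ has only the zero solution.
\end{definition}

Condition (ii) is the stability condition of~\cite{BC}. If $\partial_zF$ and $\partial_zG$ have nonnegative symmetric parts along an equilibrium of~\eqref{EQ:MFG}, then that equilibrium is regular. For (i), pair $(2+\Gamma)y$ with $\bar my$. For (ii), use the identity
\[
\frac{d}{dt}\int\langle v,\mu\rangle=-\int\langle\mu,\partial_zF\,\mu\rangle-\sum_k\int\bar m_k|\nabla v_k|^2 .
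\]

We use the Hopf--Cole variables
\[
\psi=\one+p=e^{-(u-\bar u)/2},\qquad \eta=\one+q=m\,\bar m^{-1}\psi^{-1}.
\]
A direct computation turns~\eqref{EQ:MFG A} into
\begin{equation}\label{EQ:HC}
(-\partial_t-\Delta+b\cdot\nabla)\psi=\Phi(\psi\eta)\psi,\qquad
(\partial_t-\Delta-c\cdot\nabla)\eta=\Phi(\psi\eta)\eta,
\end{equation}
where
\begin{equation}\label{EQ:Coeff}
b=\nabla\bar u,\qquad c=\nabla\bar u+2\bar m^{-1}\nabla\bar m,\qquad
\Phi(z)=-\tfrac12\big[F(x,\bar mz)-F(x,\bar m)\big].
\end{equation}
These coefficients depend on $(x,t)$. Put $A=\partial_z\Phi(\one)$. The linearization of~\eqref{EQ:HC}, with its initial and terminal conditions, is the operator
\[
\cL(p,q)=\begin{pmatrix}
(-\partial_t-\Delta+b\cdot\nabla)p-A(p+q)\\
(\partial_t-\Delta-c\cdot\nabla)q-A(p+q)\\
p(0)+q(0)\\
(2+\Gamma)p(T)+\Gamma q(T)
\end{pmatrix}
\]
from $[C^{2+\alpha,1+\alpha/2}(Q)]^2$ to $[C^{\alpha,\alpha/2}(Q)]^2\times[C^{2+\alpha}(\bbT^d)]^2$. It is related to~\eqref{EQ:Lin} by $v=-2p$ and $\mu=\bar m(p+q)$.

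\begin{lemma}\label{LEM:Forward}
Under condition (i), $\cL$ is Fredholm of index zero. If the equilibrium is regular, then $\cL$ is an isomorphism, and initial densities near $\bar m(0)$ in $C^{2+\alpha}$ have locally unique equilibria. These are regular and depend smoothly on the initial density. An equilibrium with smooth initial density is smooth on $\bbT^d\times[0,T)$.
\end{lemma}

\begin{proof}
The terms containing $b$, $c$ and $A$ are compact, so we drop them. By Schauder theory~\cite{LSU}, we can use
\[
g_1=(-\partial_t-\Delta)p,\quad g_2=(\partial_t-\Delta)q,\quad q(0),\quad p(T)
\]
as coordinates on the domain. There are bounded operators $S_1,S_2$ with $p(0)=S_1g_1+e^{T\Delta}p(T)$ and $q(T)=S_2g_2+e^{T\Delta}q(0)$. Dropping also the compact terms containing $e^{T\Delta}$ leaves a triangular operator, which is invertible by (i). This proves the first claim. The Fredholm alternative and the implicit function theorem give the second. Nearby equilibria are regular because invertibility is an open condition.

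For the last claim, the functions $\Psi=e^{-u/2}$ and $\Theta=me^{u/2}$ satisfy
\begin{equation}\label{EQ:HC0}
\partial_t\Psi+\Delta\Psi=\tfrac12F(x,\Psi\Theta)\Psi,\qquad
\partial_t\Theta-\Delta\Theta=-\tfrac12F(x,\Psi\Theta)\Theta .
\end{equation}
The backward equation gains two derivatives for $\Psi$ on $\bbT^d\times[0,T)$. Then $\Theta(0)=m(0)\Psi(0)^{-1}$ gains two derivatives, and so does $\Theta$ by the forward equation. Iterating gives smoothness.
\end{proof}

Given a regular equilibrium of $\fG$ with $f=f^*\in\cP$, the lemma defines $\cM_\fG$ on a neighborhood $\cO$ of $f^*$ in $\cP$, for the $C^{2+\alpha}$ topology. Regular equilibria always exist for weak coupling. Indeed, if the costs are replaced by $\delta F$ and $\delta G$, the implicit function theorem applies at $\delta=0$. Scaling by $\delta\ne0$ does not affect minimality.

We also need uniqueness for the Cauchy problem. Results of this type are well known~\cite{AN,ILY}, and we include the short proof.

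\begin{lemma}\label{LEM:UC}
Let $(u,m)$ and $(u',m')$ solve the two equations~\eqref{EQ:MFG A} in $C^{2+\alpha,1+\alpha/2}(Q)$. If $m(0)=m'(0)$ and $\nabla u(0)=\nabla u'(0)$, then $m=m'$ and $u-u'$ is constant on $Q$.
\end{lemma}

\begin{proof}
After adding a constant to $u'$ we have $u(0)=u'(0)$. Let $Z$ be the difference of the two pairs $(\Psi,\Theta)$, and let $\mathsf S=\diag(\Delta,-\Delta)$. By~\eqref{EQ:HC0}, $|(\partial_t+\mathsf S)Z|\le C|Z|$ and $Z(0)=0$.

Fix $T'<T$ and a cutoff $\vartheta(t)$ equal to $1$ on $[0,T']$ and to $0$ near $T$. Put $\varphi=\lambda(T-t)^2$ and $w=e^\varphi\vartheta Z$. Since $\mathsf S$ is symmetric, in $L^2(Q)$ we have
\[
\|e^\varphi(\partial_t+\mathsf S)(\vartheta Z)\|^2=\|\partial_tw+(\mathsf S-\varphi')w\|^2
\ge2\big(\partial_tw,(\mathsf S-\varphi')w\big)=2\lambda\|w\|^2 .
\]
For large $\lambda$ this gives $\|w\|\le Ce^{\varphi(T')}$. As $\varphi$ is decreasing, letting $\lambda\to\infty$ shows that $Z=0$ for $t<T'$.
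\end{proof}

\subsection{Multi-linearizations at high frequency}
\label{SUBSEC:Multi}

From here to the end of Section~\ref{SEC:Resonance} we assume $d\ge2$. We fix a regular $\bbA$-valued equilibrium $(\bar u,\bar m)$ with $\bar m(0)$ smooth, an element $\be\in\bbA$, a density $\bar f\in\cP$, and a linear functional $\ell$ on $\bbA$ whose kernel is a subalgebra. Our standing hypothesis is
\begin{equation}\label{EQ:H}
\begin{gathered}
\nabla\ell(u(\cdot,0))=0\quad\text{for the equilibrium with }m(0)=\bar m(0)(\one+h\be),\\
\text{whenever $h\in C^\infty(\bbT^d;\bbR)$ is small in $C^{2+\alpha}$ and }\textstyle\int\bar fh=0.
\end{gathered}
\end{equation}
In the main application, $\bbA$ carries two games side by side, and $\ell(u)$ is the difference of their observed value functions.

We use complex frequencies $\xi$ in one fixed coordinate plane $\bbC^2\subset\bbC^d$. If $\xi',\xi''$ are the two coordinates, put $\xi^\pm=\xi'\pm\ii\xi''$, so that
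\[
\omega(\xi):=\xi\cdot\xi=\xi^+\xi^- .
\]
The set $\Xi=\{\xi:\omega(\xi)\ne0\}$ is a group under the product $(\xi\circ\zeta)^\pm=\xi^\pm\zeta^\pm$, and $\omega(\xi\circ\zeta)=\omega(\xi)\omega(\zeta)$.

An oscillation $e^{\ii\xi\cdot x/\eps}$ decays on the time scale $t=\eps^2s$. With $\nabla_\xi=\ii\xi+\eps\nabla$, the rescaled backward and forward operators are
\[
L^{\rm b}_\xi=-\partial_s-\nabla_\xi\cdot\nabla_\xi+\eps\,b\cdot\nabla_\xi,\qquad
L^{\rm f}_\xi=\partial_s-\nabla_\xi\cdot\nabla_\xi-\eps\,c\cdot\nabla_\xi .
\]
All coefficients are replaced by their Taylor series in $t=\eps^2s$ at $t=0$. We work with formal power series in $\eps$ whose coefficients are finite sums of terms $g(x)s^je^{-Es}$, with $g$ smooth. We call $E$ an \emph{exponent}. Statements about holomorphy, poles and integrals are understood coefficientwise in $\eps$, with values in $C^\infty(\bbT^d\times\bbR)$.

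\begin{definition}
A \emph{wave} is a formal series $X(\xi)=(p,q)$, holomorphic in $\xi\in\Xi$, such that
\[
L^{\rm b}_\xi p=\eps^2A(p+q),\qquad L^{\rm f}_\xi q=\eps^2A(p+q).
\]
It is \emph{reflected} if $p+q=0$ at $s=0$.
\end{definition}

Write $\omega=\omega(\xi)$. We have
\begin{equation}\label{EQ:L exp}
L^{\rm b}_\xi=\omega-\partial_s+\ii\eps\xi\cdot(b-2\nabla)+O(\eps^2),\qquad
L^{\rm f}_\xi=\omega+\partial_s-\ii\eps\xi\cdot(c+2\nabla)+O(\eps^2).
\end{equation}
Solving order by order shows that $X=X^++X^-$, where $X^\sigma$ has only the exponent $\sigma\omega$. The degree in $s$ is bounded in terms of the order in $\eps$. The first two orders are
\begin{equation}\label{EQ:Wave exp}
X^\sigma=e^{-\sigma\omega s}\big(\bw^\sigma+\eps\dot\bw^\sigma+\eps s\,\cT_\xi\bw^\sigma\big)+O(\eps^2),
\qquad \bw^-=(w,0),\quad \bw^+=(0,w').
\end{equation}
Here $\bw^\sigma$ and $\dot\bw^\sigma$ are functions of $(x,\xi)$, and
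\[
\cT_\xi(w,w')=\big(\ii\xi\cdot(b-2\nabla)w,\ \ii\xi\cdot(c+2\nabla)w'\big),
\]
with $b$ and $c$ taken at $t=0$. For a reflected wave $w'=-w$, and we call $w$ its \emph{amplitude}. If a reflected wave has $p=O(\eps^k)$, the forward equation gives $q=O(\eps^k)$ as well.

The \emph{input wave} $\Xin$ is the unique wave that has only the exponent $\omega$ and satisfies $p+q=\be$ at $s=0$. It has $\bw^+=(0,\be)$. Put $a=A\be|_{t=0}$. The first nonzero coefficient of $p$ can occur at order $\eps^2$, where $(\omega-\partial_s)p_2=ae^{-\omega s}$. Therefore
\begin{equation}\label{EQ:Input}
\Xin=(0,q_{\rm ent})+\frac{\eps^2}{2\omega}(a,-a)e^{-\omega s}+O(\eps^3),
\end{equation}
where $q_{\rm ent}$ is entire in $\xi$.

We next define the interactions of waves. The nonlinear terms of~\eqref{EQ:HC} are
\[
\cN^{\rm b}(p,q)=\Phi(\psi\eta)\psi-A(p+q),\qquad \cN^{\rm f}(p,q)=\Phi(\psi\eta)\eta-A(p+q).
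\]
Let $\cN^{\rm b}_r$ and $\cN^{\rm f}_r$, $r\ge2$, be their $r$-th derivatives at $(0,0)$. Given waves $X_1,\dots,X_N$ and frequencies $\xi_1,\dots,\xi_N$, put $\xi_B=\sum_{j\in B}\xi_j$ and $\omega_B=\omega(\xi_B)$ for nonempty $B\subset\{1,\dots,N\}$. We define $Z^B=(p^B,q^B)$ by $Z^{\{j\}}=X_j(\xi_j)$ and, for $|B|\ge2$, by
\begin{equation}\label{EQ:Hierarchy}
\begin{aligned}
&L^{\rm b}_{\xi_B}p^B=\eps^2A(p^B+q^B)+\eps^2\sum_{\varpi}\cN^{\rm b}_{|\varpi|}(Z^C:C\in\varpi),\\
&L^{\rm f}_{\xi_B}q^B=\eps^2A(p^B+q^B)+\eps^2\sum_{\varpi}\cN^{\rm f}_{|\varpi|}(Z^C:C\in\varpi),\\
&p^B+q^B+\sum_{\emptyset\ne C\subsetneq B}p^Cq^{B\setminus C}=0\quad\text{at }s=0,\\
&p^B\text{ does not have the exponent }-\omega_B .
\end{aligned}
\end{equation}
The sums over $\varpi$ run over the partitions of $B$ into at least two sets.

Let $\cE_B$ be the set of quadratic forms $\sum_{C\in\varpi}\sigma_C\omega_C$, where $\varpi$ is any partition of $B$, $\sigma_C=\pm1$, and $\sigma_C=1$ if $|C|\ge2$. The \emph{denominators} are the nonzero polynomials
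\[
\omega_j:=\omega(\xi_j),\qquad\text{and}\qquad \omega_B+E\quad(|B|\ge2,\ E\in\cE_B).
\]
The frequencies are in \emph{general position} if no denominator vanishes.

By~\eqref{EQ:L exp}, system~\eqref{EQ:Hierarchy} has at most one solution. In general position it has a solution with exponents in $\cE_B$, constructed as follows. At each order in $\eps$, we first solve $(\omega_B-\partial_s)p=g$ with $g$ known. This $g$ is annihilated by $\Pi(\partial_s)$, where $\Pi(\tau)=\prod_{E\in\cE_B}(\tau+E)^\nu$ and $\nu$ depends only on $|B|$ and the order. The solution is
\begin{equation}\label{EQ:Inverse}
p=\frac{\Pi_1(\partial_s)g}{\Pi(\omega_B)},\qquad \Pi_1(\tau)=\frac{\Pi(\omega_B)-\Pi(\tau)}{\omega_B-\tau}.
\end{equation}
Only the exponents that occur in $g$ need to be included in $\Pi$. We then find $q$ from its initial value by Duhamel's formula, which creates no poles. Consequently $Z^B$ is multilinear in the waves and meromorphic in the frequencies. Its poles lie on the zero sets of the denominators that belong to subsets of $B$.

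\begin{definition}
A set of waves is \emph{silent} if $\ell(p^B)=0$ at $s=0$ for all $N\ge1$, all $X_1,\dots,X_N$ in the set (repetitions allowed), all $B$, and all frequencies in general position.
\end{definition}

\begin{lemma}\label{LEM:Symbol}
Under hypothesis~\eqref{EQ:H}, the set $\{\Xin\}$ is silent. In particular, $\ell(a)=0$.
\end{lemma}

\begin{proof}
Take frequencies $\xi_j\in2\pi\bbZ^2$ in general position, and let $1/\eps$ be a large integer. Put
\[
h_j=e^{\ii\xi_j\cdot x/\eps}-\int\bar fe^{\ii\xi_j\cdot x/\eps}\,dx .
\]
Then $\int\bar fh_j=0$, and the subtracted constant is $O(\eps^\infty)$. Let $\mathcal Z^B$ be the mixed derivative of the true solution $(p,q)$ at $h=0$ in the directions $h_j$, $j\in B$. Thus $\cL\mathcal Z^{\{j\}}=(0,0,h_j\be,0)$. For $|B|\ge2$, $\cL\mathcal Z^B$ is a sum of bounded multilinear expressions in the $\mathcal Z^C$ with $C\subsetneq B$.

Let $Z^B_{\le k}$ be the truncation of $Z^B$ at order $k$, and let $\vartheta(t)$ be a cutoff equal to $1$ near $0$ and to $0$ for $t\ge T/2$. All exponents that occur are positive, so every factor $s^je^{-Es}$ is bounded for $s\ge0$. It follows that the functions
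\[
\vartheta(t)\,e^{\ii\xi_B\cdot x/\eps}Z^B_{\le k}(x,t/\eps^2)
\]
have H\"older norms $O(\eps^{-C})$ and solve the equations for $\mathcal Z^B$ up to errors $O(\eps^{k-C})$, with the power $C$ independent of $k$. They satisfy the terminal conditions exactly, since they all vanish near $T$. As $\cL$ is invertible, induction on $|B|$ shows that they differ from $\mathcal Z^B$ by $O(\eps^{k-C'})$, with $C'$ independent of $k$.

At $t=0$, the mixed derivative of $\log\psi=-(u-\bar u)/2$ therefore has the asymptotic expansion $e^{\ii\xi_B\cdot x/\eps}\Lambda^B$. Here $\Lambda^B-p^B$ is a linear combination of products of the $p^C$ with $C\subsetneq B$. By~\eqref{EQ:H}, the image of this derivative under $\ell$ is constant in $x$. It thus equals its mean, which is $O(\eps^\infty)$ because $\xi_B\ne0$. Hence $\ell(\Lambda^B)=0$. Since $\ker\ell$ is a subalgebra, induction gives $\ell(p^B)=0$ at $s=0$.

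For input waves, each coefficient of $p^B|_{s=0}$ is a rational function of the frequencies. Lattice points in general position are Zariski dense, so the identity holds for complex frequencies too. Finally, $\ell(a)=0$ follows from~\eqref{EQ:Input}.
\end{proof}

\section{Artificial inputs from resonant interactions}
\label{SEC:Resonance}

By Zorn's lemma there is a maximal silent set $\cW$ containing $\Xin$. The interactions are multilinear, and each of their coefficients depends continuously on finitely many coefficients of the waves. Maximality therefore shows that $\cW$ is closed under linear combinations with coefficients holomorphic in $\xi$. It is also closed under contour integration in a parameter, and under division by $\eps$ whenever this is possible.

In this section $\cN$ and $\cN_r$ denote $\cN^{\rm b}$ and $\cN_r^{\rm b}$ at $t=0$. In formulas for amplitudes, $\Phi,A,b,c$ are also taken at $t=0$.

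\subsection{Residues of the interactions}

Let $r\ge2$, $B=\{1,\dots,r\}$ and $\sigma\in\{\pm1\}^r$. Put
\[
E_\sigma=\sum_{j=1}^r\sigma_j\omega_j,\qquad
D=\omega_B+E_\sigma=\sum_{j,l=1}^r(1+\sigma_j\delta_{jl})\,\xi_j^+\xi_l^- .
\]
A \emph{resonant curve} is a holomorphic curve $\zeta(\theta)=(\zeta_1(\theta),\dots,\zeta_r(\theta))$, defined for $\theta$ near $0\in\bbC$, such that $\zeta_B(\theta)$ is the unit of $\Xi$, $D(\zeta(\theta))=\theta$, and no denominator other than $D$ vanishes at $\zeta(0)$.

\begin{lemma}\label{LEM:Quadric}
The polynomial $D$ is irreducible. The points $(\xi\circ\zeta_j(0))_{j\in B}$, where $\xi\in\Xi$ and $\zeta$ is a resonant curve, are dense in $\{D=0\}$.
\end{lemma}

\begin{proof}
The matrix $(1+\sigma_j\delta_{jl})$ has a $2\times2$ minor equal to $3$ or $-1$. So $D$ is a quadratic form of rank at least four, and is irreducible.

No other denominator is a multiple of $D$, as we see by comparing matrices. A denominator belonging to a proper subset of $B$ has a zero off-diagonal entry. For $B$ itself, a partition other than $\{B\}$ and the partition into singletons gives off-diagonal entries of both sizes $1$ and $2$. The partition $\{B\}$ gives a matrix of rank one. The partition into singletons, with different signs, gives the off-diagonal entries of $D$ and a different diagonal.

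Thus, on a dense subset of $\{D=0\}$, no other denominator vanishes and $\sigma_1\xi_1\ne\sigma_2\xi_2$. Act on such a point by the inverse of $\xi_B$ in $\Xi$. Moving $\xi_1$ and $\xi_2$ in suitable opposite directions keeps $\xi_B$ fixed and changes $D$ at first order. This gives a resonant curve.
\end{proof}

The next lemma is the key step. It says that a residue of an interaction can be used as a new input.

\begin{lemma}\label{LEM:Residue}
Let $X_1,\dots,X_r\in\cW$, let $\zeta$ be a resonant curve, and let $k\ge1$. Then
\begin{equation}\label{EQ:Y}
Y_k(\xi)=\frac1{2\pi\ii}\oint\theta^{k-1}Z^B\big(\xi\circ\zeta_1(\theta),\dots,\xi\circ\zeta_r(\theta)\big)\,d\theta ,
\end{equation}
where the integral is over a small circle around $0$, is a reflected wave belonging to $\cW$.
\end{lemma}

\begin{proof}
Write $\cR$ for the operation in~\eqref{EQ:Y}. Along the curve $\xi_B=\xi$ is fixed, so $\cR$ commutes with the linear operators in~\eqref{EQ:Hierarchy}. For $C\subsetneq B$, $Z^C$ is holomorphic at $\theta=0$. Hence $\cR$ annihilates the three sums in~\eqref{EQ:Hierarchy}, and $Y_k$ is a reflected wave.

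Now add arbitrary waves $X_{r+1},\dots,X_N$, with frequencies $\xi_{r+1},\dots,\xi_N$ independent of $\theta$. We claim that for generic values of these frequencies, $D$ is still the only denominator vanishing at $\theta=0$. Consider $\omega_C+E$, where $C$ contains an index $l>r$. If $\{l\}$ is not a set of the partition defining $E$, the part quadratic in $\xi_l$ is $2\omega_l$. Otherwise the part linear in $\xi_l$ is $2\xi_l\cdot\xi_{C\setminus\{l\}}$. The vector $\xi_{C\setminus\{l\}}$ either contains a free frequency or lies in $\Xi$. In all cases we get a nonzero polynomial in the free frequencies, which proves the claim.

Fix such generic frequencies. If $S\not\supset B$, then $Z^S$ is holomorphic at $\theta=0$. If $S\supsetneq B$, then $\xi_S$ is independent of $\theta$, and we apply $\cR$ to the system~\eqref{EQ:Hierarchy} for $Z^S$. Products in which $B$ is split between several factors are holomorphic, and disappear. In every other product, one factor has an index set containing $B$, and the remaining factors do not depend on $\theta$. Hence the series $\cR Z^S$, $S\supset B$, satisfy the first three lines of~\eqref{EQ:Hierarchy} for the waves $Y_k,X_{r+1},\dots,X_N$, with $B$ treated as one index.

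They satisfy the fourth line too. Each coefficient of $p^S$ is meromorphic in $\theta$ and is annihilated by $\Pi_\theta(\partial_s)$, with $\Pi_\theta$ as in~\eqref{EQ:Inverse}. Expanding this identity in $\theta$ shows inductively that each Laurent coefficient is annihilated by a power of $\Pi_0(\partial_s)$. So the exponents of $\cR p^S$ are values at $\theta=0$ of forms in $\cE_S$. By the claim, none of them is $-\omega_S$ when $S\supsetneq B$.

By uniqueness, the interactions of $Y_k,X_{r+1},\dots,X_N$ that involve $Y_k$ are the series $\cR Z^S$. Thus, if $\ell(p^S)$ vanishes at $s=0$ for $X_1,\dots,X_N$, the same holds after $X_1,\dots,X_r$ are replaced by $Y_k$. This extends by continuity to all frequencies in general position. Induction on the number of occurrences of $Y_k$ shows that $\cW\cup\{Y_k\}$ is silent. Hence $Y_k\in\cW$.
\end{proof}

\begin{lemma}\label{LEM:Amplitude}
In the setting of Lemma~\ref{LEM:Residue}, put $\xi_j=\xi\circ\zeta_j(0)$, and let $\bw_j$ be the leading coefficient $\bw^{\sigma_j}$ of $X_j(\xi_j)$ in~\eqref{EQ:Wave exp}. Then $\cW$ contains reflected waves with amplitudes
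\begin{align}
g&=\cN_r(\bw_1,\dots,\bw_r),\label{EQ:g}\\
g^\sharp&=\sum_{j=1}^r\cN_r(\bw_1,\dots,\cT_{\xi_j}\bw_j,\dots,\bw_r)-\ii\xi_B\cdot(b-2\nabla)g .\label{EQ:gsharp}
\end{align}
\end{lemma}

\begin{proof}
Let $C\subset B$ with $|C|\ge2$. Modulo $\eps^2$, system~\eqref{EQ:Hierarchy} shows that $p^C=0$, and that $q^C$ has only the exponent $\omega_C$ and is holomorphic at $\theta=0$. Therefore, modulo $\eps^4$, the right-hand side of the equation for $p^B$ is
\[
\eps^2\cN_r(X_1^{\sigma_1},\dots,X_r^{\sigma_r})=\eps^2e^{-E_\sigma s}(g+\eps g_1+\eps sg_2)
\]
plus holomorphic terms with exponents in $\cE_B\setminus\{E_\sigma\}$. Here $g,g_1,g_2$ are evaluated along the curve, $g_1$ does not depend on $s$, and $g_2$ is the sum in~\eqref{EQ:gsharp}. The terms with other exponents create no pole. Solving with~\eqref{EQ:L exp}, we find, modulo $\eps^4$ and terms holomorphic at $\theta=0$,
\[
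p^B=\eps^2e^{-E_\sigma s}\Big(\frac{g+\eps g_1+\eps sg_2}{D}+\frac{\eps g^\sharp}{D^2}\Big),\qquad D=\omega(\xi)\theta .
\]
At $\theta=0$ we have $E_\sigma=-\omega(\xi)$. The required waves are $\eps^{-2}\omega Y_1$ and $\eps^{-3}\omega^2Y_2$.
\end{proof}

When the costs are linear in $m$, formula~\eqref{EQ:g} applied to input waves gives zero. A second residue provides a starting amplitude in all cases.

\begin{lemma}\label{LEM:Seed}
The set $\cW$ contains a reflected wave with amplitude $w_*=A(\be a)+a^2$.
\end{lemma}

\begin{proof}
Take $r=2$, $\sigma=(1,1)$ and $X_1=X_2=\Xin$. In the coordinates $(\zeta^+,\zeta^-)$, let $\zeta_2=(\lambda,\lambda')$ and $\zeta_1=(1-\lambda,1-\lambda')$. Near $(\lambda,\lambda')=(2,0)$, the functions
\[
\theta=D(\zeta)=2-\lambda-\lambda'+2\lambda\lambda',\qquad \kappa=\omega(\zeta_2)=\lambda\lambda'
\]
are holomorphic coordinates. At $\theta=0$ the other denominators take the values $-1-\kappa$, $\kappa$, $-2\kappa$, $2+2\kappa$ and $2$. So each small $\kappa\ne0$ defines a resonant curve, and Lemma~\ref{LEM:Residue} gives a reflected wave $Y_{1,\kappa}\in\cW$. It depends holomorphically on $\kappa$, and hence
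\[
Y=\frac1{2\pi\ii}\oint Y_{1,\kappa}\,d\kappa\in\cW .
\]

By linearity, $Z^B$ is the sum of the response to the products in the third line of~\eqref{EQ:Hierarchy} and the response to the sources in the first two lines. The former has only the exponent $\omega_B$, so it has no pole in $\theta$. The sources have only the exponent $E_\sigma$, so computing the latter requires division by $D$ and $2\omega_B$ only. By~\eqref{EQ:Input}, the sources first acquire a pole in $\kappa$ at order $\eps^4$. In the equation for $p^B$ the singular term is
\[
\frac{\eps^4}{2\omega(\xi)\kappa}\,\cN_2\big((0,\be),(a,-a)\big)e^{-E_\sigma s}.
\]
Thus $2\omega^2\eps^{-4}Y$ has amplitude $\cN_2((0,\be),(a,-a))$. To compute it, take $\psi=\one+\tau a$ and $\eta=\one+h\be-\tau a$. Then $\psi\eta=\one+h\be+h\tau\be a-\tau^2a^2$, and the coefficient of $h\tau$ in $\Phi(\psi\eta)\psi$ is $A(\be a)+a^2$.
\end{proof}

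\subsection{The space of amplitudes}

Let $\cU$ be the smallest real vector space of functions $\bbT^d\to\bbA$ that contains $w_*$, and contains $\cN_r(\bw_1,\dots,\bw_r)$ whenever $r\ge2$ and
\begin{equation}\label{EQ:Slots}
\bw_j\in\{(0,\be)\}\cup\{(w,0):w\in\cU\}\cup\{(0,w):w\in\cU\},\qquad 1\le j\le r.
\end{equation}
By Lemmas~\ref{LEM:Quadric}, \ref{LEM:Amplitude} and~\ref{LEM:Seed}, every element of $\cU$ is the amplitude of a reflected wave in $\cW$. Put $U(x)=\{w(x):w\in\cU\}$. Since $\cW$ is silent,
\begin{equation}\label{EQ:lU}
\ell(U(x))=0\qquad\text{for all }x\in\bbT^d.
\end{equation}
By Taylor expansion and polarization, $U=U(x)$ is the smallest subspace of $\bbA$ containing $w_*(x)$ such that
\begin{equation}\label{EQ:Closed}
\cN(p,q)\in U\qquad\text{for all }p\in U,\ q\in U+\bbR\be .
\end{equation}
By analyticity it is enough to check~\eqref{EQ:Closed} for small $p$ and $q$.

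The next lemma is the reason why permutations are the only ambiguity in the inverse problem.

\begin{lemma}\label{LEM:Algebra}
Let $\bbA=\bbR^J$, and let $\be$ be the indicator vector of a set $J_0$ containing an index $0$. Fix $x$, and suppose that $a$ and all elements of $U=U(x)$ are constant on $J_0$. Then $W=U+\bbR\be$ is a subalgebra, and $\Phi(\one+W)\subset U$.
\end{lemma}

\begin{proof}
We have $p\be=p_0\be$ for $p\in U$ and for $p=a$. For $p\in U$ and $q\in W$, \eqref{EQ:Closed} gives
\begin{equation}\label{EQ:Quadratic}
\cN_2\big((p,0),(0,q)\big)-\cN_2\big((0,p),(0,q)\big)=A(pq)+p\,Aq\in U .
\end{equation}

\textbf{Step I.} We show that $a\in U$. Taking $q=\be$ in~\eqref{EQ:Quadratic} shows that $U$ is invariant under the linear map $\Lambda p=p_0a+pa$. So is $V=\operatorname{span}\{a,a^2,\dots\}$.

The map $\Lambda$ is injective on $V$. Indeed, if $p\in V$ and $\Lambda p=0$, then $p_k=0$ when $a_k=0$, and $p_k=-p_0$ otherwise. Taking $k=0$ gives $p_0=0$, and then $p=0$. Thus $\Lambda$ maps the finite-dimensional space $U\cap V$ onto itself. Since $\Lambda a=w_*\in U\cap V$, we get $a\in U$.

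\textbf{Step II.} We show that $U$ is a subalgebra. Let $p,q\in U$ and $h\in\bbR$. Put $\psi=\one+p$, $\eta=\one+q$ and $z=\psi\eta(\one+h\be)$. Then
\[
\cN(p,q+h\eta_0\be)-\cN(q,p+h\psi_0\be)=\Phi(z)(p-q)+h(\psi_0-\eta_0)a .
\]
Hence $\Phi(z)(p-q)\in U$. Differentiating in $p$ at $p=q$, we obtain
\begin{equation}\label{EQ:Multiplier}
\Phi\big(\eta^2(\one+h\be)\big)\,U\subset U\qquad\text{for all }\eta\in\one+U,\ h\in\bbR .
\end{equation}

Let $U_0=\{y\in U:yU\subset U\}$. Both $U_0$ and $W_0=U_0+\bbR\be$ are subalgebras. Every $z\in\one+W_0$ near $\one$ can be written as $\eta^2(\one+h\be)$ with $\eta\in\one+U_0$, by the power series of the square root. So $\Phi(z)U\subset U$ for these $z$. Differentiating gives $(Aw)U\subset U$ for $w\in W_0$.

In particular $a\in U_0$, and so $w_*=a_0a+a^2\in U_0$. For small $p\in U_0$ and $q\in W_0$, the definition of $\cN$ now gives $\cN(p,q)U\subset U$, and hence $\cN(p,q)\in U_0$. Since $U$ is the smallest space with these properties, $U=U_0$. Thus $U$ and $W$ are subalgebras.

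\textbf{Step III.} Let $q$ be the sum of the indicator vectors of the blocks of $U$. Then $pq=p$ for $p\in U$, and $p\,Aq\in U$ by Step II. So~\eqref{EQ:Quadratic} gives $AU\subset U$. Together with $a\in U$, this yields $\Phi(\one+w)=\cN(0,w)+Aw\in U$ for all $w\in W$.
\end{proof}

\subsection{Detecting the drifts}

The amplitudes~\eqref{EQ:gsharp} contain the drifts $b$ and $c$. We shall use them twice, once for the initial densities and once for the terminal costs. The following setting covers both uses. Let
\[
\bbA=\bbR^{\cI}\oplus\vs\bbR^{\cI},\qquad \vs^2\in\{0,\vs\},\qquad \be=\be_0,\qquad \ell(y+\vs y')=y'_0 .
\]
We call $y'$ the $\vs$-part of $y+\vs y'$. Assume that at $t=0$, for all $x\in\bbT^d$ and $z,y\in\bbR^{\cI}$,
\begin{equation}\label{EQ:Setting}
\Phi(z)=-\tfrac12\big[F(x,\bar\varrho z)-F(x,\bar\varrho)\big]\in\bbR^{\cI},\qquad
\partial_z\Phi(z)[\vs y]=\vs M(z)y .
\end{equation}
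Here $F$ is the running cost of a game $\fG$, $\bar\varrho=(\bar f,\rho_1,\dots,\rho_n)$, and $M(z)=M(x,z)$ is a matrix of entire functions. Let $\beta$ and $\gamma$ be the $\vs$-parts of $b$ and $c$ at $t=0$.

\begin{lemma}\label{LEM:Drift}
Suppose that~\eqref{EQ:H} and~\eqref{EQ:Setting} hold, that $\fG$ is controllable at $x$, and that $M(x,\cdot)$ is rooted. Then $\beta_j(x)=0$ for all $j\in\cI$, and $\gamma_j(x)=0$ for all $j\ge1$.
\end{lemma}

\begin{proof}
By~\eqref{EQ:Setting}, the elements of $\cU$ take values in $\bbR^{\cI}$ and are generated there. The proof of Lemma~\ref{LEM:Algebra} is purely algebraic, so it applies in $\bbR^{\cI}$ with $J_0=\{0\}$. It shows that $U+\bbR\be_0$ is a lumping at $x$, where $U=U(x)$. Hence
\begin{equation}\label{EQ:Full}
U+\bbR\be_0=\bbR^{\cI}.
\end{equation}
Below, $\psi=\one+p$ ranges over $\one+U$, $\eta=\one+q$ ranges over $\bbR^{\cI}$, and $z=\psi\eta$. By~\eqref{EQ:Full}, the coordinates $\psi_1,\dots,\psi_n$ can be chosen freely.

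\textbf{Step I.} Let $K\subset\bbC^{\cI}$ be the span of the $\vs$-parts of $w(x,\xi)$, where $\xi\in\Xi$ and $w$ ranges over the amplitudes of all reflected waves in $\cW$. We show that $K=0$. Since $\cW$ is silent, $y_0=0$ for all $y\in K$.

In~\eqref{EQ:g}, let $X_1$ be any reflected wave in $\cW$, with $\sigma_1=1$, and let the other arguments be as in~\eqref{EQ:Slots}. The frequency $\xi\circ\zeta_1(0)$ ranges over all of $\Xi$. Taking $\vs$-parts and summing the Taylor series of $\partial_q\cN(p,q)$ gives
\[
\psi\,M(z)(\psi y)-M(\one)y\in K\qquad\text{for all }y\in K.
\]
Suppose that the $k$-th coordinate vanishes on $K$. Then, for $y\in K$,
\[
\psi_k\sum_{j\ge1}M_{kj}(z)\psi_jy_j=(M(\one)y)_k .
\]
For fixed $z$ this holds for all $\psi\in\one+U$ near $\one$, since we may take $\eta=z/\psi$. Being polynomial in $\psi$, it holds on all of $\one+U$. Choosing $\psi_1=\dots=\psi_n=0$ shows that the right-hand side is zero. Varying $\psi$ near $\one$ then gives $M_{kj}(z)y_j=0$ for every $j$. So the $j$-th coordinate vanishes on $K$ whenever $k\to j$. Since $M$ is rooted, $K=0$.

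\textbf{Step II.} Take all arguments in~\eqref{EQ:gsharp} from~\eqref{EQ:Slots}. They do not depend on the frequencies. The $\vs$-part of $g^\sharp(x)$ is therefore a linear function of $(\xi_1,\dots,\xi_r)$. By Step I and Lemma~\ref{LEM:Quadric}, it vanishes on the irreducible quadric $\{D=0\}$. This quadric lies in no hyperplane, so the linear function is zero.

Evaluate it with $\xi_1$ a coordinate vector and $\xi_2=\dots=\xi_r=0$. Write $\beta,\gamma\in\bbR^{\cI}$ for $\xi_1\cdot\beta(x)$ and $\xi_1\cdot\gamma(x)$. The terms with $\nabla\bw_1$ and $\nabla g$ have no $\vs$-part. Summing the Taylor series, we obtain
\begin{align}
\psi\,M(z)(\eta\beta w)+\Phi(z)\beta w-M(\one)(\beta w)&=\beta\,\partial_p\cN(p,q)[w], && w\in U,\label{EQ:beta}\\
\psi\,M(z)(\psi\gamma w)-M(\one)(\gamma w)&=\beta\,\partial_q\cN(p,q)[w], && w\in\bbR^{\cI}.\label{EQ:gamma}
\end{align}

\textbf{Step III.} Hypothesis~\eqref{EQ:H} with $h=0$ gives $\beta_0=0$. Suppose that $\beta_k=0$ and $k\to j$, with $j\ge1$. By~\eqref{EQ:Full} there is $w\in U$ with $w-\be_j\in\bbR\be_0$, and then $\beta w=\beta_j\be_j$. The $k$-th component of~\eqref{EQ:beta} at $\psi=\one$ reads
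\[
\beta_j\big(z_jM_{kj}(z)-M_{kj}(\one)\big)=0 .
\]
As $M_{kj}$ is entire and not identically zero, $z_jM_{kj}(z)$ is not constant. Hence $\beta_j=0$. The $k$-th component of~\eqref{EQ:gamma} with $w=\be_j$ reads
\[
\gamma_j\big(\psi_k\psi_jM_{kj}(\psi\eta)-M_{kj}(\one)\big)=0 .
\]
The product $\psi_k\psi_jM_{kj}(\psi\eta)$ vanishes when $\psi_j=0$, and is not identically zero when $\psi=\one$. Hence $\gamma_j=0$.

Since $M$ is rooted, this argument reaches every $j\ge1$. Varying the coordinate plane gives all components of the vectors $\beta_j(x)$ and $\gamma_j(x)$.
\end{proof}

\section{Reconstructing the hidden populations}
\label{SEC:Recon}

\subsection{General cost functions}

We can now prove the main result. A \emph{relabeling} is a permutation of the hidden indices, applied to the densities, to the costs and to the arguments of the costs.

\begin{theorem}\label{THM:Main}
Let $d\ge2$ and $f^*\in\cP$. Let $\fG=(n,F,G,\rho)$ and $\wt\fG=(\wt n,\wt F,\wt G,\wt\rho)$ be games, each with a regular equilibrium for $f=f^*$. Suppose that along the corresponding branches
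\[
\cM_\fG(f)=\cM_{\wt\fG}(f)\qquad\text{for all $f$ in a neighborhood $\cO$ of $f^*$ in $\cP$.}
\]

(a) If $\fG$ is minimal at some point of $\bbT^d$, then $\wt n\ge n$. In particular, $\wt n=n$ if each game is minimal at some point.

(b) If $\fG$ is minimal at every point of a connected dense open set $\Omega\subset\bbT^d$, and $\wt n=n$, then after a relabeling
\[
\wt\rho=\rho\ \text{ in }\bbT^d,\qquad (\wt F,\wt G)=(F,G)\ \text{ in }\bbT^d\times\bbC^{\cI},
\]
and the equilibria of the two games coincide for $f$ near $f^*$.
\end{theorem}

\begin{proof}
We may take $\cO$ open, and so small that all the equilibria involved are regular. The proof has four steps.

\textbf{Step I.} We match the populations of the two games. Place the games side by side in $\bbA=\bbR^{\cI}\times\bbR^{\wt\cI}$, and write $\wt0$ for the observed index of $\wt\fG$. Let
\[
\be=\be_0+\be_{\wt0},\qquad \ell(y)=y_{\wt0}-y_0 .
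\]
The kernel of $\ell$ is a subalgebra, and equality of the data is hypothesis~\eqref{EQ:H} for every $\bar f\in\cO$. For now take $\bar f=f^*$.

Let $\fG$ be minimal at $x$. By Lemma~\ref{LEM:Symbol} and~\eqref{EQ:lU}, Lemma~\ref{LEM:Algebra} applies with $J_0=\{0,\wt0\}$. It gives a subalgebra $W\subset\bbA$ that has $\{0,\wt0\}$ as a block and satisfies $\Phi(\one+W)\subset W$. The projection of $W$ to $\bbR^{\cI}$ is a lumping of $\fG$ at $x$, so it is all of $\bbR^{\cI}$. Thus each index of $\cI$ lies in a block of $W$, and different indices of $\cI$ lie in different blocks.

Call $k\in\cI$ \emph{matched} if its block contains an index $\wt k\in\wt\cI$. In that case
\begin{equation}\label{EQ:Matched}
\Phi_k=\Phi_{\wt k}\qquad\text{on }\one+W .
\end{equation}
The index $0$ is matched. Suppose that $k$ is matched and $j\in\cI$ is not. Then $\be_j\in W$. The right-hand side of~\eqref{EQ:Matched} does not depend on $z_j$, so $\partial_{z_j}\Phi_k=0$ on $\one+W$. Since $W$ projects onto $\bbR^{\cI}$, we get $\partial_{z_j}F_k(x,\cdot)\equiv0$. By observability, every index of $\cI$ is therefore matched. This proves (a).

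Now assume the hypotheses of (b). For $x\in\Omega$, each block is a pair $\{k,\tau_x(k)\}$. Here $\tau=\tau_x$ is a bijection $\cI\to\wt\cI$ with $\tau(0)=\wt0$ such that, at $(x,0)$,
\begin{equation}\label{EQ:Tau}
\Phi_k(z)=\Phi_{\tau(k)}(z)\ \text{ for all }k,\qquad\text{whenever }z_{\tau(j)}=z_j\text{ for all }j.
\end{equation}
Only one such bijection exists. Indeed, two of them differ by a permutation of $\cI$ that fixes $0$ and commutes with $(\Phi_k)_{k\in\cI}$. The vectors fixed by this permutation form a lumping, so it is the identity.

The sets $\{x\in\Omega:\tau_x=\tau\}$ are thus disjoint, finite in number and, by~\eqref{EQ:Tau}, closed in $\Omega$. Since $\Omega$ is connected, $\tau_x$ is constant. After relabeling it is the identity, and by density~\eqref{EQ:Tau} holds on all of $\bbT^d$.

\textbf{Step II.} We recover $\rho$ and $F$. Write $(y,\wt y)\in\bbA$ as $y+\vs(\wt y-y)$, where $\bbR^{\cI}$ is embedded diagonally and $\vs=(0,\one)$. By~\eqref{EQ:Tau}, condition~\eqref{EQ:Setting} holds with
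\[
M(z)=-\tfrac12\,\partial_zF(x,\bar\varrho z)\diag\bar\varrho .
\]
This matrix is rooted for $x\in\Omega$. By~\eqref{EQ:Coeff},
\[
\beta_k=\nabla(\wt u_k-u_k)(\cdot,0),\qquad \gamma_k=\beta_k+2\nabla\log(\wt\rho_k/\rho_k)\quad(k\ge1).
\]
Lemma~\ref{LEM:Drift} shows that these vanish on $\Omega$, and hence on $\bbT^d$. So $\wt\rho_k/\rho_k$ is constant. Both densities have mass one, so $\wt\rho=\rho$. Now~\eqref{EQ:Tau} says that $F(x,z)-\wt F(x,z)$ does not depend on $z$. It vanishes at $z=0$, so $\wt F=F$.

\textbf{Step III.} We recover the equilibria. Since $\wt F=F$ and $\wt\rho=\rho$, condition~\eqref{EQ:Setting} holds for every $\bar f\in\cO$. Lemma~\ref{LEM:Drift} gives $\nabla\wt u(\cdot,0)=\nabla u(\cdot,0)$ for each of them. By Lemma~\ref{LEM:UC}, the two games have the same densities $m^f$ for all $f\in\cO$, and their value functions differ by constants. In particular, each function $H=G_k-\wt G_k$ has the property
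\begin{equation}\label{EQ:Relation}
H(x,m^f(x,T))\ \text{ does not depend on $x$, for every }f\in\cO .
\end{equation}

\textbf{Step IV.} We recover $G$. Let $H(x,z)$ be any smooth function, entire in $z$ and real for real $z$, that satisfies~\eqref{EQ:Relation}. We claim that
\begin{equation}\label{EQ:Claim}
\nabla_zH(x,m^f(x,T))=0\qquad\text{for all }x\in\bbT^d,\ f\in\cO .
\end{equation}
Granting this, each $\partial_{z_j}H$ again satisfies~\eqref{EQ:Relation}. By induction, all $z$-derivatives of $H$ of positive order vanish at $(x,m^f(x,T))$, so $H(x,\cdot)$ is constant. For $H=G_k-\wt G_k$ the constant is $H(x,0)=0$. Hence $\wt G=G$, and then $\wt u=u$ by Step III.

To prove~\eqref{EQ:Claim}, fix $\chi\in C^\infty(\bbT^d;\bbR)$ with mean zero. Along the equilibrium $(u,m)$ of $\fG$ for $f\in\cO$, consider the adjoint system
\begin{equation}\label{EQ:Adjoint}
\begin{aligned}
&-\partial_tP-\Delta P+\nabla u\cdot\nabla P=\partial_zF(x,m)^\top R,\\
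&\partial_tR-\Delta R-\dv(R\nabla u+m\nabla P)=0,\\
&P(T)=\partial_zG(x,m(T))^\top R(T)+\chi\nabla_zH(x,m(T)),\qquad R(0)=0 .
\end{aligned}
\end{equation}
Let $\bbA=\bbR^{\cI}\oplus\vs\bbR^{\cI}$ with $\vs^2=0$. System~\eqref{EQ:Adjoint} says exactly that $(u+\vs P,m+\vs R)$ is an $\bbA$-valued equilibrium, with initial density $(f,\rho)$, for the costs
\begin{equation}\label{EQ:Dual}
\begin{aligned}
\widehat F(x,y+\vs y')&=F(x,y)+\vs\,\partial_zF(x,y)^\top y',\\
\widehat G(x,y+\vs y')&=G(x,y)+\vs\big(\partial_zG(x,y)^\top y'+\chi\nabla_zH(x,y)\big).
\end{aligned}
\end{equation}
Let $(v,\mu)$ solve the linearized system~\eqref{EQ:Lin} of $\fG$ at $(u,m)$, with $g^{\rm fin}=0$. Integration by parts shows that $\int(\langle P,\mu\rangle-\langle v,R\rangle)\,dx$ is constant in time. Therefore
\begin{equation}\label{EQ:Duality}
\int\langle P(0),g^{\rm in}\rangle\,dx=\int\chi\,\langle\nabla_zH(x,m(T)),\mu(T)\rangle\,dx .
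\end{equation}

We first check that~\eqref{EQ:Adjoint} is solvable. If $\chi=0$, then~\eqref{EQ:Duality} with arbitrary $g^{\rm in}$ gives $P(0)=0$. Lemma~\ref{LEM:UC}, applied to $(u+\vs P,m+\vs R)$ and $(u,m)$, then gives $P=R=0$. Moreover,
\[
\det\big(2+\partial_zG^\top\diag m\big)=\det\big(2+\partial_zG\diag m\big)\ne0\qquad\text{at }t=T.
\]
Thus $(u,m)$ is a regular equilibrium for~\eqref{EQ:Dual} with $\chi=0$. Its linearization is the direct sum of~\eqref{EQ:Lin} and the adjoint system. By Lemma~\ref{LEM:Forward}, \eqref{EQ:Adjoint} has a unique solution for every $\chi$. For general $\chi$, the linearization at $(u+\vs P,m+\vs R)$ and the map $2+\Gamma$ are block triangular, with the same diagonal blocks as for $\chi=0$. So this equilibrium is regular as well. By local uniqueness, its branch consists of the corresponding equilibria for nearby $f$.

By~\eqref{EQ:Relation}, $\int\chi H(x,m^f(x,T))\,dx=0$ for all $f\in\cO$. Differentiating in $f$ and using~\eqref{EQ:Duality}, we find that $P_0(\cdot,0)$ is orthogonal to all smooth functions of mean zero. So $\nabla P_0(\cdot,0)=0$ for all $f\in\cO$. This is hypothesis~\eqref{EQ:H} for the costs~\eqref{EQ:Dual}, with $\be=\be_0$, $\ell(y+\vs y')=y'_0$ and any $\bar f\in\cO$. Since $R(0)=0$, condition~\eqref{EQ:Setting} holds with
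\[
M(z)=-\tfrac12\,\partial_zF(x,\bar\varrho z)^\top\diag\bar\varrho .
\]
This matrix is rooted for $x\in\Omega$, by~\eqref{EQ:Transpose}.

Lemma~\ref{LEM:Drift} now gives $\nabla P(\cdot,0)=0$ on $\Omega$, and hence on $\bbT^d$. By Lemma~\ref{LEM:UC}, $R=0$ and $P$ is constant. Thus $\chi\nabla_zH(x,m(x,T))$ is constant. The constant is zero, because $\chi$ has mean zero and so vanishes somewhere. As $\chi$ can be chosen nonzero at any given point, \eqref{EQ:Claim} follows.
\end{proof}

\begin{remark}
The mass constraint on the hidden densities cannot be omitted. Without it, one could multiply $\rho_k$ by a positive constant and divide the $k$-th argument of every cost by the same constant, with no change in the data.
\end{remark}

\subsection{State-independent cost functions}

Let $\cC$ be the class of games such that $F$ does not depend on $x$, $G=0$, all $\rho_k=1$, and the uniform equilibrium
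\[
m=\one,\qquad u=(T-t)F(\one)
\]
is regular. We take $f^*=1$ and compare data near this equilibrium. In $\cC$, minimality does not depend on $x$. A game in $\cC$ that is not minimal can be made smaller by one of two operations.

\medskip
\noindent\emph{Deletion.} If the game is not observable, discard the indices that cannot be reached from $0$. The remaining costs do not depend on the discarded densities.

\medskip
\noindent\emph{Lumping.} If $W\ne\bbR^{\cI}$ is a lumping, it has $n'+1$ blocks with $n'<n$. Let $\iota:\bbR^{n'+1}\to W$ be the linear map sending the standard basis to their indicator vectors, with $\iota\be_0=\be_0$. Define a game with $n'$ hidden populations by
\[
F'(\one+y)=\iota^{-1}\big[F(\one+\iota y)-F(\one)\big]+\text{const},
\]
where the constant makes $F'(0)=0$. The terminal costs remain zero and the hidden densities remain uniform.

\medskip
After finitely many operations we reach a minimal game, which we call a \emph{reduction} of the original one.

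\begin{theorem}\label{THM:Sharp}
Let $d\ge2$. Every reduction of a game in $\cC$ belongs to $\cC$ and has the same data as that game. It is unique up to relabeling. Two games in $\cC$ have the same data if and only if their reductions agree up to relabeling.

In particular, a game in $\cC$ is determined up to relabeling by its data, among games with no more hidden populations, if and only if it is minimal.
\end{theorem}

\begin{proof}
Condition (i) of Definition~\ref{DEF:Regular} holds because $G=0$. We check that each operation preserves regularity and the data.

Under deletion, equilibria restrict to equilibria. The operator $\cL$ of the original game is onto, so the operator $\cL$ of the smaller game is onto too. It has index zero by Lemma~\ref{LEM:Forward}, and is therefore injective.

Under lumping, an equilibrium $(u',m')$ of the smaller game gives the equilibrium
\[
m=\one+\iota(m'-\one),\qquad u=\iota u'+(T-t)\big(F(\one)-\iota F'(\one)\big)
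\]
of the original game, and $\nabla u_0=\nabla u_0'$. Likewise, $\iota$ maps solutions of the homogeneous linearized system injectively to solutions. So the smaller game belongs to $\cC$.

In both cases local uniqueness shows that the branches correspond, and hence that the data agree. The remaining assertions follow from Theorem~\ref{THM:Main} applied to the reductions.
\end{proof}

\begin{remark}
The nonlinearity of the system is essential, even when the costs are linear. Let $F(m)=\mathsf Am$ define a game in $\cC$. System~\eqref{EQ:Lin} is then
\[
-\partial_tv-\Delta v=\mathsf A\mu,\qquad \partial_t\mu-\Delta\mu=\Delta v .
\]
The first derivative of $\cM_\fG$ at $f^*=1$ is unchanged when $\mathsf A$ is replaced by $S\mathsf AS^{-1}$, for any $S=\diag(1,S')$ with $S'\in GL_n(\bbR)$. For a minimal game, the full data determine $\mathsf A$ up to conjugation by a permutation of the hidden indices.
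\end{remark}

\section{Concluding remarks}
\label{SEC:Concluding}

In dimension $d\ge2$, for admissible costs and near a regular equilibrium, the response of one population to its own initial density determines a minimal game among all games with no more hidden populations. This includes the initial densities, the costs and the trajectories of populations that are never controlled or observed.

Several questions remain open. The proof does not cover $d=1$, where the polynomials $D$ with $r=2$ factor and Lemma~\ref{LEM:Quadric} fails. We have assumed that the diffusions and Hamiltonians are known, and that the costs are entire and vanish at zero density. The argument uses linearizations of arbitrarily high order and gives no stability estimate.

Finally, minimality has been shown to be necessary only in the class $\cC$. For state-dependent costs, a hidden population may react to population $0$ in one region and influence it only in a disjoint region. Two hidden populations may also differ only through their terminal costs. Pointwise minimality can fail in both situations, and it would be interesting to find the exact condition for uniqueness that covers them.

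\end{document}
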